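# A Sharp Regularization Threshold for Active Search in Structured Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the active search algorithm of Oglic, Garnett, and Gärtner (2017). Its consistency analysis confines the surrogate model to a compact set, whereas the algorithm uses a quadratic penalty. We determine the cost of this difference for finite search spaces with binary labels, exact posterior sampling, and no warm start. For the penalty schedule $\lambda_t=c/\ln(t+1)$ with $c>0$, every problem has an explicit critical constant $c^*\ge0$. Above it, the algorithm is almost surely consistent. Below it, with positive probability no target is ever found and the sampler collapses onto the margin of a one-class support vector machine. For features of norm at most one, the largest critical constant is $2/27$. Over deterministic schedules and problems whose loss has a minimizer, the best almost sure rate that can be guaranteed for the excess loss is $1/\ln^2t$.

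## 1 Introduction

We consider the search for structures with a property that is costly to test, in a space accessible through a proposal generator. Oglic, Garnett, and Gärtner (2017) tilt the generator by a learned probability of the property, test a sample from the tilted distribution, and refit the model with importance weights. For possibly misspecified models, they give a sample size polynomial in $1/\varepsilon$ for estimating the loss uniformly to accuracy $\varepsilon$, and deduce consistency.

That analysis assumes that all iterates lie in a compact set containing the optimal parameter. The algorithm replaces this set with a quadratic penalty. For independent samples such a replacement is routine. Here the penalty has two conflicting tasks: it must vanish to remove its bias, and it is the only mechanism that keeps the sampler exploring.

We resolve this conflict for finite spaces, in the setting of Section 2. For monotone schedules that decay at most logarithmically, we show that almost every run either converges or collapses, and we identify the limit of a collapsed run (Theorem 1). For every problem, we find the constant separating almost sure convergence from possible collapse (Theorem 2).

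We then show that the polynomial guarantee cannot be extended to the penalized algorithm. On a problem with two structures, no deterministic schedule guarantees an excess loss of $o(1/\ln^2t)$, and the order $1/\ln^2t$ is attainable whenever the loss has a minimizer (Theorem 3). A polylogarithmic lower bound persists for a constant penalty tuned to the budget, even with exactly normalized weights (Proposition 4). Section 4 computes the threshold for two kernels, and Section 5 discusses earlier work.

## 2 Algorithm

An *instance* consists of a finite set $\mathcal X$, a distribution $p_0(x,y)$ on $\mathcal X\times\{0,1\}$, and a feature map $\psi$ into a Euclidean space. The marginal $p_0(x)>0$ is the distribution of the proposal generator, and the oracle draws labels from $p_0(y\mid x)$. The target label is $1$, and we assume that $\mathcal X_+=\{x:p_0(x,1)>0\}$ is nonempty.

With $\psi(x)=\phi(x,1)-\phi(x,0)$, the conditional exponential family with sufficient statistic $\phi$ becomes $p(1\mid x,\theta)=\sigma(\langle\theta,\psi(x)\rangle)$, where $\sigma(u)=1/(1+e^{-u})$. We take $\theta$ in the span of the features and write
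$$\ell_{x,y}(\theta)=-\ln p(y\mid x,\theta),\qquad L(\theta)=\sum_{x,y}p_0(x,y)\,\ell_{x,y}(\theta),\qquad L^*=\inf_\theta L(\theta).$$

Algorithm 1 restates the method of Oglic et al. with a penalty that may vary over time. We take their Metropolis–Hastings step to be exact, and number the rounds from zero, so that $\theta_t$ is fitted to $t$ evaluations.

> **Algorithm 1**
>
> **Input:** an instance and a deterministic schedule $\lambda_1,\lambda_2,\ldots>0$
>
> Set $\theta_0=0$. For $t=0,1,2,\ldots$:
>
> 1. Put $W_t(x)=1/p(1\mid x,\theta_t)$ and $Z_t=\sum_xp_0(x)/W_t(x)$.
> 2. Draw $x_t$ from $q_t(x)=p_0(x)/(Z_tW_t(x))$.
> 3. Obtain $y_t\sim p_0(\cdot\mid x_t)$ and set $w_t=W_t(x_t)$.
> 4. Let $\theta_{t+1}$ minimize $\frac1{t+1}\sum_{i\le t}w_i\ell_{x_i,y_i}(\theta)+\lambda_{t+1}\|\theta\|^2$.

For any schedule, let
$$\underline c=\liminf_{t\to\infty}\lambda_t\ln t,\qquad \overline c=\limsup_{t\to\infty}\lambda_t\ln t,$$
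where either value may be infinite. A schedule is *admissible* if $\lambda_t$ is nonincreasing and tends to zero, $t\lambda_t$ is nondecreasing, and $\underline c>0$. In particular, $c/\ln(t+1)$ is admissible for every $c>0$.

## 3 Theoretical analysis

We first describe the possible limits of Algorithm 1, then locate the threshold between them, and finally derive the optimal rate. All proofs are in Appendix A.

### 3.1 Convergence or collapse

Let $\gamma$ be the distance from the origin to the convex hull of $\psi(\mathcal X)$. If $\gamma>0$, write the nearest point of the hull as $\gamma v$. Then $\langle v,\psi(x)\rangle\ge\gamma$ for all $x$, and $\gamma v$ is a convex combination of the features of
$$F=\{x:\langle v,\psi(x)\rangle=\gamma\}.$$
Thus $v$ and $\gamma$ are the direction and margin of the hard-margin one-class support vector machine of the search space (Schölkopf et al. 2001).

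**Theorem 1.** *For every instance and every admissible schedule, almost surely exactly one of the following occurs.*

- ***Convergence.*** *Every pair with $p_0(x,y)>0$ is observed infinitely often, and $L(\theta_t)\to L^*$.*
- ***Collapse.*** *The label $1$ is observed only finitely often, $\gamma>0$, and*
$$\|\theta_t\|\to\infty,\qquad \theta_t/\|\theta_t\|\to-v,\qquad \sum_xq_t(x)\psi(x)\to\gamma v.$$

In a collapse $q_t(F)\to1$. If the features are linearly independent, $q_t$ converges to the dual coefficients of the one-class machine, which depend on neither the oracle nor the proposal probabilities.

### 3.2 Consistency threshold

Set $c^*=0$ if $\gamma=0$. Otherwise define
$$\beta=\min_{x\in\mathcal X_+}\langle v,\psi(x)\rangle,\qquad c^*=\frac{\gamma(\beta-\gamma)^2}{2\beta}.\tag{1}$$

**Theorem 2.** *Fix an instance and an admissible schedule.*

*(a) If $\underline c>c^*$, convergence occurs almost surely.*

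*(b) If $\overline c<c^*$, then with positive probability no element of $\mathcal X_+$ is ever evaluated. This probability tends to one as $p_0(\mathcal X_+)\to0$ with the features, the set $\mathcal X_+$, and the relative proposal probabilities outside it held fixed.*

Since $\max_{0\le s\le1}s(1-s)^2=4/27$, features of norm at most one give $c^*\le2/27$.

An informal calculation explains Eq. (1). Suppose $\lambda_t\approx c/\ln t$ and only non-targets are seen. Each of them lowers the predicted probabilities, which increases the weight of the next one. If the total weight grows as $t^{1+\kappa}$, then $\theta_t\approx-(\kappa/\gamma)v\ln t$, and first-order optimality forces $\kappa(1+\kappa)=\gamma^2/(2c)$. A target is then drawn with probability about $t^{-\kappa(\beta-\gamma)/\gamma}$, which is summable when $c<c^*$. The main difficulty in the proof is to show that this is the only way the algorithm can fail.

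### 3.3 Convergence rate analysis

The *two-point instance* has two equally likely structures with deterministic labels: a non-target with $\psi=1/3$ and a target with $\psi=1$. Its loss has a unique minimizer, and its critical constant is $2/27$.

**Theorem 3.** *(a) There is an absolute constant $c_1>0$ such that, on the two-point instance, every deterministic schedule, admissible or not, satisfies*
$$P\Big(\limsup_{t\to\infty}\,(L(\theta_t)-L^*)\ln^2t\ge c_1\Big)>0.$$
*If $\overline c<2/27$, then with positive probability the target is never evaluated.*

*(b) Let $\lambda_t=c/\ln(t+1)$ with $c>2/27$. On every instance with $\|\psi\|\le1$ whose loss has a minimizer, $L(\theta_t)-L^*=O(1/\ln^2t)$ almost surely.*

In particular, every polynomially decaying schedule can miss forever a target that the generator proposes half of the time. Knowing the budget in advance does not make a constant penalty efficient either.

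**Proposition 4.** *There are absolute constants $c_2,B_0>0$ with the following property. For every budget $B\ge B_0$ and every constant penalty $\lambda>0$, some instance with at most two structures, $\|\psi\|\le1$, and a loss minimizer satisfies*
$$P\big(L(\theta_B)-L^*\ge c_2/\ln^2B\big)\ge c_2.$$
*If $w_t$ is replaced with the exact importance weight $p_0(x_t)/q_t(x_t)$, the same holds with $\ln^4B$ in place of $\ln^2B$.*

## 4 Examples

We now compute $c^*$ for the two types of kernel used by Oglic et al. With their identity kernel on labels, $\langle\psi(x),\psi(x')\rangle=2k(x,x')$. Let $K$ be the matrix of $k$ on $\mathcal X$, and let $\alpha$ minimize $\alpha^\top K\alpha$ over probability vectors. Put $g=\alpha^\top K\alpha$ and $h=\min_{x\in\mathcal X_+}(K\alpha)_x$. If $g>0$, Eq. (1) becomes $c^*=(h-g)^2/h$.

**Gaussian kernel.** Take three equally spaced collinear points, with kernel value $0.8$ between neighbors and hence $0.8^4$ between the ends. Let the labels be deterministic, with the middle point as the only target. Then $\alpha=(\frac12,0,\frac12)$, $g=0.7048$, and $h=0.8$, so $c^*\approx0.011$. Here $L^*=0$, so collapse is possible even when the model can fit the oracle arbitrarily well.

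**Random walk kernel.** On all graphs with $n$ vertices, $k(G,G')=\sum_{j\ge0}\mu^j\omega_j(G)\omega_j(G')$, where $\omega_j$ counts walks of length $j$ and $\mu>0$ is small. The edgeless graph has kernel value $n^2$ with every graph, so $h=g$ and $c^*=0$. Every admissible schedule therefore gives almost sure convergence, for every nonempty target class.

## 5 Discussion

The closest result is the consistency analysis of Oglic et al. (2017), which builds on importance weighted active learning (Beygelzimer, Dasgupta, and Langford 2009). Our lower bounds do not contradict it. They show that its compactness assumption cannot be exchanged for a penalty without losing the polynomial rate. Theorem 2(a) establishes consistency without that assumption. Bibaut et al. (2021) analyze weighted risk minimization on adaptive data given a bound on the importance ratios. Steinberg et al. (2025) obtain polynomial rates for a related search method under Gaussian process or kernel assumptions on the oracle. Neither analysis addresses whether a penalty alone sustains exploration.

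A sharp constant in a logarithmic schedule is familiar from simulated annealing (Hajek 1988). The conflict between bias and premature commitment, and the summability argument for permanent failure, appear in the analysis of Boltzmann exploration by Cesa-Bianchi et al. (2017). In those works the temperature is prescribed. Here its role is played by $1/\|\theta_t\|$, which depends on unbounded weights produced by the algorithm itself.

Fort et al. (2017) prove the stability of another adaptive importance sampler whose dynamics are governed by its accumulated weight. For a fixed separable sample, Rosset, Zhu, and Hastie (2004) show that weakly penalized logistic regression approaches the maximum margin direction. Theorem 1 finds that direction for the whole search space, although the model selects its own data.

We leave open the critical case $\lambda_t\ln t\to c^*$ and the threshold for infinite spaces. We also do not cover the warm starts and cross-validated penalties used in the experiments of Oglic et al. Our lower bounds concern the model that drives Algorithm 1, and do not apply to forced exploration or to a separate final refit.

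## A Proofs

Multiplying $\psi$ by $\rho$ and the schedule by $\rho^2$ preserves the sampling process and multiplies $c^*$ by $\rho^2$. We may therefore assume $\|\psi\|\le1$.

Let $S_t(x,y)$ be the total weight given to $(x,y)$ in rounds $i<t$. Write $S_t(x)=\sum_yS_t(x,y)$, $S_t=\sum_xS_t(x)$, and $S_t^+=\sum_xS_t(x,1)$. Define
$$\Lambda_t=t\lambda_t,\qquad V_t=\min_xW_t(x),\qquad \tau_t=\sum_{i<t}\frac1{Z_i},\qquad a_t=\frac{\ln\tau_t}{\ln t}-1.$$
Then $S_t,\tau_t\ge t$ and $V_t\le1/Z_t\le V_t/\min_xp_0(x)$. Given the past, the increment of $S_t(x,y)$ has mean $p_0(x,y)/Z_t$. The vector $\theta_t$ minimizes $J_t(\theta)=\sum_{x,y}S_t(x,y)\ell_{x,y}(\theta)+\Lambda_t\|\theta\|^2$, so
$$-2\Lambda_t\theta_t=\sum_x\Big(\frac{S_t(x)}{W_t(x)}-S_t(x,1)\Big)\psi(x).\tag{2}$$

The letter $C$ denotes positive constants that do not depend on any time index. Lemmas A.1, A.2, and A.4 also hold when $\mathcal X_+$ is empty.

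**Lemma A.1.** *(i) There is $H\ge1$, depending only on $\psi$, such that $\|\theta_t\|\le1+Hb$ whenever $b\ge0$ and $S_te^{-b}\le\Lambda_t$.*

*(ii) If $V_t=1+e^u$ with $u\ge1$, then $2\Lambda_tuV_t\le S_t$ and $S_t^+V_t\le\|\theta_t\|S_t$.*

*(iii) If the schedule is admissible and $y_t=0$, then*
$$\|\theta_{t+1}-\theta_t\|\le\frac1{2\Lambda_{t+1}}+\frac{\|\theta_t\|}{t+1}.$$

*Proof.* (i) By Hoffman (1952), for each matrix $A$ there is $H$ such that every feasible system $A\theta\ge d$ has a solution of norm at most $H\max_j\max\{d_j,0\}$. Put $m_{x,y}(\theta)=(2y-1)\langle\theta,\psi(x)\rangle$ and consider the system
$$m_{x,y}(\theta)\ge\min\{m_{x,y}(\theta_t),b\}\quad\text{for all }x,y.$$
It is solved by $\theta_t$, and hence by some $\theta'$ with $\|\theta'\|\le Hb$. Each loss at $\theta'$ exceeds its value at $\theta_t$ by at most $e^{-b}$. Thus $J_t(\theta_t)\le J_t(\theta')$ gives $\|\theta_t\|^2\le1+H^2b^2$.

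(ii) For all $x$ we have $u\le-\langle\theta_t,\psi(x)\rangle\le\|\theta_t\|$. Taking the inner product of Eq. (2) with $-\theta_t$ gives
$$2\Lambda_t\|\theta_t\|^2+uS_t^+\le\|\theta_t\|S_t/V_t,$$
which implies both claims.

(iii) The weight $w_t$ cancels the derivative of the new loss, so
$$\nabla J_{t+1}(\theta_t)=\psi(x_t)+2(\Lambda_{t+1}-\Lambda_t)\theta_t.$$
Now use $0\le\Lambda_{t+1}-\Lambda_t\le\lambda_{t+1}$ and the $2\Lambda_{t+1}$-strong convexity of $J_{t+1}$. □

**Lemma A.2.** *For any schedule, the following hold almost surely.*

*(i) There is $M_0$ such that, whenever $M\ge M_0$, $p_0(x,y)>0$, and $I$ is a set of rounds $i<t$ with $W_i(x)\le M$,*
$$S_t(x,y)\ge\tfrac12p_0(x,y)\sum_{i\in I}1/Z_i-M\ln^4M.\tag{3}$$

*(ii) If $W_i(x)\le\tau_i^{1-\nu}$ for some $\nu\in(0,1)$ and all large $i$, then*
$$S_t(x,y)/\tau_t=p_0(x,y)+O(\ln^{-2}t).\tag{4}$$

*(iii) If the schedule is admissible, then $S_t\le\tau_t\ln^2\tau_t$ and $\tau_t\le t^N$ for a constant $N$ and all large $t$.*

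*Proof.* Fix $(x,y)$ and an integer $k\ge1$. Let $S_t^k$ and $\tau_t^k$ be the sums defining $S_t(x,y)$ and $\tau_t$, restricted to rounds with $W_i(x)\le e^k$. The increments of $e^{-k}S_t^k$ lie in $[0,1]$. Hence, for $|s|\le1$,
$$\exp\big(se^{-k}S_t^k-(s+s^2)e^{-k}p_0(x,y)\tau_t^k\big)$$
is a supermartingale starting at one, as in Freedman (1973). This follows from $e^{sX}\le1+(s+s^2)X$ for $X\in[0,1]$. The probability that it ever exceeds $e^k$ is at most $e^{-k}$. Taking $s=\pm k^{-2}$ and applying the Borel–Cantelli lemma, we obtain, for all large $k$ and all $t$,
$$|S_t^k-p_0(x,y)\tau_t^k|\le k^{-2}\tau_t^k+k^3e^k.$$
For (i), take $k=\lceil\ln M\rceil$. For (ii), take $k=\lceil(1-\nu)\ln\tau_t\rceil$, which excludes no round once $t$ is large.

For (iii), the series $\sum_iw_i/(\tau_{i+1}\ln^2\tau_{i+1})$ has the same expectation as $\sum_i(\tau_{i+1}-\tau_i)/(\tau_{i+1}\ln^2\tau_{i+1})$. The latter is bounded by a constant, since $\tau_1=2$. Kronecker's lemma gives the first bound.

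For $t\ge3$, Lemma A.1(ii) gives $V_t\le1+t+S_t/(2\Lambda_t\ln t)$. Therefore $\mathbb ES_{t+1}\le(1+C/t)\mathbb ES_t+Ct$, and $\mathbb E\tau_t=\mathbb ES_t=O(t^{N-2})$ for some $N$. Markov's inequality and the Borel–Cantelli lemma give the second bound. □

In the next two lemmas the schedule is admissible, and we fix a run satisfying Lemma A.2. The arguments are then deterministic. Put
$$b_t=\ln(\tau_t\ln^2\tau_t/\Lambda_t)=a_t\ln t+O(\ln\ln t).$$
For large $t$ we have $S_te^{-b_t}\le\Lambda_t$, and Lemma A.1 gives
$$\|\theta_t\|\le(Ha_t+o(1))\ln t\le C\ln t,\tag{5}$$
$$\max\{t,S_t^+\}\le\tau_tZ_t\ln^4t.\tag{6}$$
When $V_t<1+e$, Eq. (6) follows directly from $S_t\le\tau_t\ln^2\tau_t$. It implies $\tau_{t+1}/\tau_t\le1+(\ln^4t)/t$.

Set $\epsilon_0=1/(10H)$. By Eq. (5), for large $t$,
$$a_t\le4\epsilon_0\quad\Longrightarrow\quad\max_xW_t(x)\le\sqrt t.\tag{7}$$

**Lemma A.3.** *Let $\mathcal X_+\ne\emptyset$ and $\delta=\epsilon_0/4$. If $a_t\le\epsilon_0$ infinitely often, or $S_t^+\ge\tau_t^{1-\delta}$ infinitely often, then $\max_xW_t(x)\le\sqrt t$ for all large $t$.*

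*Proof.* Suppose $S_m^+\ge\tau_m^{1-\delta}$ for a large $m$, and put $t=\max\{m,\lceil\tau_m^{1-2\delta}\rceil\}$. By Eq. (6),
$$\ln(\tau_t/\tau_m)\le(t-m)(\ln^4t)/\tau_m^{1-\delta}=o(1).$$
Thus $\tau_t\le2t^{1/(1-2\delta)}\le t^{1+\epsilon_0}$, and the second hypothesis implies the first.

Now take a large $m$ with $a_m\le\epsilon_0$, and suppose that $m'>m$ is the first later round with $a_{m'}>4\epsilon_0$. If $m\le t\le m'$ and $\tau_t\ge2\tau_m$, Eqs. (3) and (7) give $S_t^+\ge\tau_t/C$. Eq. (6) then gives $1/Z_t\le C\ln^4t$. Consequently,
$$\tau_{m'}\le3\tau_m+Cm'\ln^4m'<(m')^{1+4\epsilon_0},$$
a contradiction. The claim follows from Eq. (7). □

**Lemma A.4.** *Suppose that $a_t\ge\epsilon$ and $S_t^+\le\tau_t^{1-\delta}$ for some $\epsilon,\delta\in(0,1)$ and all large $t$. Then $\gamma>0$, only finitely many labels equal $1$, and*
$$\theta_t=-\frac{a_t\ln t}{\gamma}\,v+o(\ln t),\tag{8}$$
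$$\tau_tZ_t=(2+o(1))\frac{\Lambda_ta_t\ln t}{\gamma^2},\qquad\sum_xq_t(x)\psi(x)\to\gamma v.\tag{9}$$

*Proof.* **Step 1: a starting round.** Call round $i$ *exposed* if $W_i(x)\le\tau_i^{1-\delta/2}$ for some $x\in\mathcal X_+$. By Eq. (3) and the hypothesis on $S_t^+$, for large $t$,
$$\sum_{i<t,\ i\text{ exposed}}1/Z_i\le\tau_t^{1-\delta/3}.\tag{10}$$
Grouping rounds according to $2^j\le\tau_i<2^{j+1}$ shows that $1/(\tau_iZ_i)$ is summable over the exposed rounds. On the other hand,
$$\sum_{1\le i<t}1/(\tau_iZ_i)\ge\ln(\tau_t/\tau_1)\ge\ln(t/2).$$
Hence there are arbitrarily large unexposed rounds $t_0$ with $\tau_{t_0}Z_{t_0}\le2t_0$.

Fix a sufficiently large such round. All constants and error terms below are uniform in this choice. Since $V_{t_0}\ge t_0^\epsilon/C>2$, every $\langle\theta_{t_0},\psi(x)\rangle$ is negative, so $\gamma>0$.

Let $T\le\infty$ be the first round $t\ge t_0$ with $y_t=1$. For $t\in[t_0,T]$, Eq. (6) gives $S_t^+=S_{t_0}^+\le2t_0\ln^4t_0$. Evaluating $J_t$ at $-b_tv/\gamma$ yields
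$$J_t(\theta_t)\le\Lambda_t+S_t^+(1+b_t/\gamma)+\Lambda_tb_t^2/\gamma^2.\tag{11}$$
As $1/W_t(x)\le\ell_{x,0}(\theta_t)$, it follows that
$$S_t(x)/W_t(x)\le S_t^++J_t(\theta_t)\le t\ln^6t\qquad(t_0\le t\le T).\tag{12}$$

By Lemma A.1(iii) and Eq. (5), $\|\theta_{t+1}-\theta_t\|\le C(\ln t)/t$ on $[t_0,T)$. Moreover, $\ln W_t(x)$ is a $1$-Lipschitz function of $\theta_t$. Put $n(t)=\lceil t/\ln^5t\rceil$. Together with Eq. (6), these facts give *local stability*: between rounds $t\le t'$ in $[t_0,T]$ with $t'-t\le n(t')$, both $\tau$ and each $W(x)$ change by a factor $1+o(1)$.

**Step 2: the smallest weight cannot fall quickly.** Choose a constant $\mu\in(0,1]$ so small that $\theta$ varies by at most $\frac12\ln t$ on $[t,\min\{T,(1+\mu)t\}]$, for every $t\in[t_0,T]$. We claim that
$$V_{t'}\ge V_t/\ln^{12}t\tag{13}$$
for all $t'$ in this interval.

By local stability, we may assume $t'>t+n(t)$ and $V_{t'}<V_t$. Let $x$ attain $V_{t'}$. Each round $i\in[t,t+n(t))$ has $1/Z_i\ge V_t/2$ and $W_i(x)\le\sqrt t\,V_t$. Apply Eq. (3) with $M=\sqrt t\,V_t$, noting that $\ln M=O(\ln t)$. This gives $S_{t'}(x)\ge n(t)V_t/C$, and Eq. (12) proves the claim.

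Put $t_1=\lceil t_0\ln^6t_0\rceil$ and $Q=\exp((\ln\ln t_0)^3)$. For $t_0\le i\le t\le\min\{T,2t_1\}$, applying Eq. (13) at most $C\ln\ln t_0$ times gives $V_t\ge V_i\exp(-C(\ln\ln t_0)^2)$. The choice of $t_0$ also gives $\tau_t\le Ct\max_{t_0\le i\le t}V_i$. Therefore
$$V_t\ge\tau_t/(Qt)\qquad(t_0\le t\le\min\{T,2t_1\}).\tag{14}$$

**Step 3: alignment with $v$.** We prove that
$$V_t\ge(\tau_t/t)\,e^{-\sqrt{\ln t}}\qquad(t_0\le t\le T).\tag{15}$$
First suppose this inequality holds at some $t\in[t_1,T]$. Then $-\langle\theta_t,\psi(x)\rangle\ge a_t\ln t-o(\ln t)$ for every $x$. Taking a convex combination gives
$$-\gamma\langle\theta_t,v\rangle\ge a_t\ln t-o(\ln t).$$
Also $S_t^+\le\Lambda_t$ by the choice of $t_1$, so Eq. (11) gives $\|\theta_t\|\le b_t/\gamma+2$. Expanding $\|\theta_t+(a_t\ln t/\gamma)v\|^2$ now proves Eq. (8) at this round. In particular,
$$W_t(x)=t^{\,a_t\langle v,\psi(x)\rangle/\gamma+o(1)}.\tag{16}$$

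We now proceed by induction. Up to round $2t_1$, Eq. (15) follows from Eq. (14). Let $2t_1<t\le T$, and assume it at all earlier rounds from $t_0$ on. Then Eq. (16) holds on $[t_1,t)$ and, by local stability, at $t$.

Since $a_t\ge\epsilon$ and $\mathcal X$ is finite, $V_t$ is attained at some $x\in F$. For $i\in[t_1,t)$, this structure satisfies
$$W_i(x)\le\tau_i/\sqrt i\le\tau_t^{1-1/(2N)}.$$
Eq. (14) gives $\tau_{2t_1}-\tau_{t_1}\ge\tau_{t_1}/(2Q)$, and hence $\tau_t-\tau_{t_1}\ge\tau_t/(3Q)$. Eq. (3) therefore yields $S_t(x)\ge\tau_t/(CQ)$. By Eq. (12), $V_t\ge\tau_t/(CQt\ln^6t)$, which completes the induction.

**Step 4: no further target is found.** Suppose $T<\infty$. Then
$$W_T(x_T)\le S_{T+1}^+\le2\tau_T^{1-\delta}.$$
By local stability, every round in $[t_0,T]\cap[T-n(T),T]$ is exposed. As $t_0$ is unexposed, $T-n(T)>t_0$. By Eq. (15), the $n(T)$ rounds before $T$ contribute at least $\tau_T^{1-o(1)}$ to the sum in Eq. (10). This is a contradiction.

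**Step 5: the limit.** Eqs. (8) and (16) now hold for all large $t$. For $x\in F$, Eq. (4) applies and gives $S_t(x)/W_t(x)=(1+o(1))\tau_tZ_tq_t(x)$. For $x\notin F$, the probability $q_t(x)$ is polynomially small. Since $S_t\le\tau_t\ln^2\tau_t$, we get $S_t(x)/W_t(x)=o(\tau_tZ_t)$ for these $x$.

Finally, $S_t^+$ is bounded and $\tau_tZ_t\to\infty$ by Eq. (6). Thus Eq. (2) becomes
$$-2\Lambda_t\theta_t=\tau_tZ_t\Big(\sum_xq_t(x)\psi(x)+o(1)\Big).$$
Its inner product with $v$ gives the first part of Eq. (9), and substituting back gives the second. □

*Proof of Theorem 1.* Almost every run satisfies the hypothesis of Lemma A.3 or that of Lemma A.4. The latter gives collapse.

The former gives Eq. (4) for all $(x,y)$, so every pair of positive probability is observed infinitely often. The losses are nonnegative and $\Lambda_t/\tau_t\le\lambda_t$. Hence $J_t(\theta_t)\le J_t(\theta)$ implies
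$$(1-o(1))L(\theta_t)\le(1+o(1))L(\theta)+\lambda_t\|\theta\|^2$$
for each fixed $\theta$, and $L(\theta_t)\to L^*$. □

*Proof of Theorem 2.* Consider a run to which Lemma A.4 applies. Since $\ln\tau_{t+1}-\ln\tau_t=(1+o(1))/(\tau_tZ_t)$, Eq. (9) gives
$$a_{t+1}-a_t=\frac1{t\ln t}\Big(\frac{\gamma^2}{2a_t\lambda_t\ln t}-1-a_t+o(1)\Big).$$
Let $\kappa(c)\ge0$ solve $\kappa(1+\kappa)=\gamma^2/(2c)$, with $\kappa(\infty)=0$. Fix $\zeta>0$. For large $t$, the bracket is below a negative constant when $a_t\ge\kappa(\underline c)+\zeta$, and above a positive constant when $a_t\le\kappa(\overline c)-\zeta$. The increments tend to zero and $\sum1/(t\ln t)=\infty$, so
$$\kappa(\overline c)\le\liminf a_t\le\limsup a_t\le\kappa(\underline c).\tag{17}$$
The function $\kappa$ is strictly decreasing, and $\kappa(c^*)=\gamma/(\beta-\gamma)$ when $\beta>\gamma$.

(a) In a collapse, Eq. (16) shows that the conditional probability of $y_t=1$ is $t^{-a_t(\beta-\gamma)/\gamma+o(1)}$. If $\underline c>c^*$, these probabilities have an infinite sum by Eq. (17). By Lévy's conditional Borel–Cantelli lemma, the label $1$ then almost surely occurs infinitely often. Collapse therefore has probability zero.

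(b) Here $\beta>\gamma>0$, so $F\subseteq\mathcal X_0=\mathcal X\setminus\mathcal X_+$. Run the algorithm on the auxiliary instance obtained by conditioning $p_0$ on $\mathcal X_0$. It has the same $\gamma$ and $v$, and $S_t^+=0$. We first show that almost surely $\liminf a_t>0$ in this run.

Choose $0<\epsilon\le\min\{\epsilon_0,\gamma/(240H\overline c)\}$. Suppose $a_t<\epsilon$ for a large $t$, and put $m=\lceil t^{(1+\epsilon)/(1+4\epsilon)}\rceil$. Then $a_i\le4\epsilon$ on $[m,t]$. For $i\in[2m,t]$, let $D_i=\tau_i-\tau_m\ge i/2$. Eqs. (3) and (7) give $S_i(x)\ge p_0(x\mid\mathcal X_0)D_i/4$. Taking the inner product of Eq. (2) with $v$ and using Eq. (5), we get
$$\gamma D_iZ_i/4\le2\Lambda_i\|\theta_i\|\le20H\overline c\,\epsilon\,i.$$
Thus $D_{i+1}=D_i+1/Z_i\ge(1+3/i)D_i$, and
$$\tau_t\ge t^3/(Cm^2)\ge t^{(1+10\epsilon)/(1+4\epsilon)}/C>t^{1+\epsilon},$$
a contradiction.

Lemma A.4 and Eq. (17) therefore apply to the auxiliary run. Evaluate its models on all of $\mathcal X$, and put
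$$R_t=\frac{\sum_{x\in\mathcal X_+}p_0(x)/W_t(x)}{\sum_{x\in\mathcal X_0}p_0(x)/W_t(x)}.$$
By Eq. (8), $R_t=t^{-a_t(\beta-\gamma)/\gamma+o(1)}$. Since $\overline c<c^*$, this is almost surely summable.

Along a history within $\mathcal X_0$, the original and auxiliary runs fit identical models, and their sampling probabilities differ by the factor $(1+R_t)^{-1}$. Hence
$$P(x_t\in\mathcal X_0\text{ for all }t)=\mathbb E_{\rm aux}\prod_{t\ge0}(1+R_t)^{-1}>0.$$
In the stated limit $p_0(\mathcal X_+)\to0$, the auxiliary run is unchanged and $\sum_tR_t\to0$ almost surely. Dominated convergence completes the proof. □

*Proof of Theorem 3.* Suppose $L$ has a minimizer $\theta^*$. Its Hessian is positive definite on the span of the features. Thus $L(\theta_t)\to L^*$ is equivalent to $\theta_t\to\theta^*$, and near $\theta^*$ the excess loss is comparable to $\|\nabla L\|^2$.

On the event $\theta_t\to\theta^*$, all $W_t(x)$ are bounded and $t/\tau_t\to Z^*=\sum_xp_0(x)p(1\mid x,\theta^*)>0$. For any schedule, Eqs. (2) and (4) then give
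$$\nabla L(\theta_t)=-2\lambda_t\big(Z^*\theta^*+o(1)\big)+O(\ln^{-2}t).\tag{18}$$
Together with Theorem 2(a), this proves (b).

On the two-point instance, $L'(0)<0$, so $\theta^*>0$. If $\overline c\ge2/27$, Eq. (18) gives the bound in (a) when $\theta_t\to\theta^*$. Otherwise the limit superior in (a) is infinite.

Now let $\overline c<c<2/27$, and choose $\kappa'>\kappa>1/2$ with $18c\kappa(1+\kappa')\le1$. Follow the deterministic history in which only the non-target is drawn, and put $u_t=-\theta_t/3\ge0$. Eq. (2) gives
$$w_t=1+e^{u_t},\qquad S_t=18\Lambda_tu_tw_t,\qquad S_{t+1}=S_t+w_t.\tag{19}$$
Distinguishing whether $u_t\ge\kappa\ln t$, we obtain, for large $t$,
$$w_t\ge\min\{t^\kappa,(1+\kappa')S_t/t\}.$$
For large $t$ we also have $(t+1)^{1+\kappa}-t^{1+\kappa}\le(1+\kappa')t^\kappa$. Induction gives $S_t\ge At^{1+\kappa}$ and $w_t\ge At^\kappa$ for a sufficiently small $A>0$.

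The odds of drawing the target are
$$R_t=\frac{1+e^{u_t}}{1+e^{3u_t}}\le\frac4{w_t^2}=O(t^{-2\kappa}).$$
This history therefore has probability $\prod_t(1+R_t)^{-1}>0$. Along it $\theta_t\le0$, so $L(\theta_t)-L^*\ge\ln2-L(1)>0.09$. □

*Proof of Proposition 4.* **Large penalties.** Take a single structure with $\psi=1$ and target probability $0.9$. Let $E$ be the event that every prefix of the label sequence has at least twice as many ones as zeros. The associated random walk has positive drift, so $P(E)>0$.

On $E$, induction gives $\theta_t\ge0$ and $w_t\in[1,2]$ under either weighting, because the ones always carry at least half of the total weight. The martingale $\sum_{i<B}\min\{w_i,2\}(y_i-0.9)$ has variance at most $B$. By Chebyshev's inequality and Eq. (2), with probability at least $P(E)/2$,
$$\sigma(\theta_B)=\frac{S_B^+-2\lambda B\theta_B}{S_B}\le0.9+\frac C{\sqrt B}-\lambda\theta_B.$$
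Distinguishing whether $\theta_B\le1$ gives
$$0.9-\sigma(\theta_B)\ge\min\{0.16,\lambda-C/\sqrt B\}.$$
By Pinsker's inequality, the excess loss is at least $2(0.9-\sigma(\theta_B))^2$. For large $B$, this proves the first claim if $\lambda>1/(14\ln(B+1))$, and the second if $\lambda>1/(144\ln^2B)$.

**Small penalties, original weights.** Let $\lambda\le1/(14\ln(B+1))$ and use the two-point instance. In Eq. (19), $u_t$ increases with $S_t$ and decreases with $\Lambda_t$, while $R_t$ decreases with $u_t$. By induction, the probability of missing the target for $B$ rounds is at least its value under the schedule $1/(14\ln(t+1))$. Since $1/14<2/27$, Theorem 3(a) bounds this below by an absolute constant. On that event the excess loss exceeds $0.09$.

**Small penalties, exact weights.** Put $\xi=1/(3\ln B)$ and let $\lambda\le\xi^2/16$. Change the feature of the non-target in the two-point instance to $\xi$. While only the non-target is drawn, all weights are at least $1/2$. For $u_t=-\xi\theta_t$ and $t\ge1$, Eq. (2) gives
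$$u_t(1+e^{u_t})\ge\xi^2/(4\lambda)\ge4,$$
so $u_t\ge1$. After the first round, the odds of drawing the target are therefore at most $2e^{1-1/\xi}=2eB^{-3}$. For large $B$, the target is missed for $B$ rounds with probability at least $1/4$, and the excess loss again exceeds $0.09$. □
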